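\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\theenumi}{\alph{enumi}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}

\title{Minimax Regret and Sample Complexity of\\ Indefinite Least Squares Stationary Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider learning the indefinite linear-quadratic regulator with $n$ states, known weights, unknown dynamics and Gaussian process noise. The cost is assumed to have a strict local minimizer, the condition under which Bu and Mesbahi proved global convergence of exact policy gradient algorithms. We construct stable, fully actuated plants, with one unknown parameter and norms bounded by absolute constants, on which the worst-case regret of every policy is at least $cT^{2n/(2n+1)}$, and on which finding a $\gamma$-optimal gain, $\gamma\le c$, takes input energy at least $(c/\gamma)^{4n}$. Here $c>0$ is an absolute constant. With definite weights the corresponding orders are at most $\sqrt T$ and $1/\gamma$, up to logarithms. Both exponents are sharp: we attain them, the first up to a logarithmic factor, for all plants with bounded data, a known contracting gain, a bounded optimal value matrix $X_*$, and uniformly positive $R+B^\top X_*B$.
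\end{abstract}

\section{Introduction}
\label{sec:intro}
The linear-quadratic regulator (LQR) of Kalman~\cite{kalman} was freed from sign conditions on its weights by Willems~\cite{willems}. The resulting indefinite problem underlies dissipativity theory~\cite{willems} and appears as the best-response problem in linear quadratic games~\cite{games}. When the model is known, it is solved through an algebraic Riccati equation~\cite{LR}.

The optimal gain can also be found by descending the cost directly. For definite weights, such methods converge globally~\cite{fazel,bu2019} and have model-free versions of polynomial sample complexity~\cite{fazel,malik}. Bu and Mesbahi~\cite{BM} extended global convergence to indefinite weights, assuming only that the cost has a strict local minimizer. They closed by observing that the gradient and natural gradient methods can be made model-free through stochastic optimization, and left the price of doing so unquantified.

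For definite weights, the price of not knowing the model is well understood. The excess cost of certainty equivalence is quadratic in the model error~\cite{mania,SF}. The minimax regret is of order $\sqrt T$~\cite{AS,SF}, and it can be logarithmic when part of the model is known~\cite{cassel,jedra}. Recent work maps the range between these two rates~\cite{liu1,vignola}, also under partial observation~\cite{liu2}. Learning can be exponentially hard in $n$~\cite{tsiamis,zeng}. The closest such result, due to Tsiamis et al.~\cite{tsiamis}, relies on underactuation: the Riccati solution is exponentially large, and the regret bound is an exponential constant times $\sqrt T$.\footnote{Regret for an indefinite problem is studied in~\cite{huang}, in a different model: episodic, continuous-time, with a scalar state and multiplicative noise.}

The main contribution of this note is to determine how far the results of~\cite{BM} carry over to unknown plants with process noise. We show that the sign of the cost changes the \emph{exponents} of learning:
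\begin{center}
\begin{tabular}{lcc}
\hline
 & definite weights & indefinite weights (this note)\\
\hline
regret after $T$ steps & $\tilde O(\sqrt T)$ & $\tilde\Theta(T^{2n/(2n+1)})$\\
input energy for a $\gamma$-optimal gain & $\tilde O(1/\gamma)$ & $\Theta(\gamma^{-4n})$\\
\hline
\end{tabular}
\end{center}
The right column gives worst-case rates for fixed $n$, over the bounded classes defined in \S\ref{sec:setup}. The lower bounds already hold for plants with $\|A\|\le1/4$, $B=bI$, $R=I$ and $\|X_*\|\le1$, where only $b\in[1/2,1)$ is unknown. On these plants, any method that confines its rollouts to a sublevel set of the cost, as zeroth-order policy gradient methods are designed to do, needs $(c/\gamma)^{2n}$ transitions. A second family shows that the dependence on $n$ remains exponential when the optimal closed loop is nilpotent.\footnote{The hard value of $b$ depends on $T$ or $\gamma$; see Remark~\ref{rem:fixed}. The lower bounds use the process noise, and do not apply to the noise-free dynamics of~\cite{fazel}.}

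The mechanism is the following. With $Q\succ0$, a bounded cost forces a bounded state covariance. With indefinite weights it does not, and an optimal controller may have to hold a very large state, whose cost depends on the model through a delicate cancellation. Our tools are the dissipation identity of Willems, the two-point method of Le Cam~\cite{tsybakov}, and the optimistic scheme of Abbasi-Yadkori and Szepesv\'ari~\cite{AS}. Fractional exponents are classical in the perturbation theory of Riccati equations~\cite{RR}; we prove the uniform version that we need.

We fix notation in \S\ref{sec:notation}. In \S\ref{sec:setup} we state the learning problems, analyze a regularized cost, and introduce the hard plants. The lower and upper bounds are in \S\ref{sec:rates}, with the longest proof deferred to the Appendix. Two examples are worked out in \S\ref{sec:examples}, and \S\ref{sec:conclusion} concludes.

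\section{Notation and Preliminaries}
\label{sec:notation}
We write $|x|$ for the Euclidean norm of a vector. For a matrix, $\|\cdot\|$, $\|\cdot\|_F$, $\rho(\cdot)$ and $\sigma_{\min}(\cdot)$ denote the spectral norm, Frobenius norm, spectral radius and least singular value. For a finite sequence, $\|u\|^2=\sum_{t<T}|u_t|^2$. For a function on the unit circle, $\|\cdot\|_2$ is the $L^2$ norm with respect to $d\theta/2\pi$. The $n\times n$ upper shift is $U$, so that $(Ux)_i=x_{i+1}$ for $i<n$ and $(Ux)_n=0$. Given $(A,B)$, we put $A_K=A-BK$ and $\mathcal S=\{K:\rho(A_K)<1\}$.

The letter $c$ denotes a positive absolute constant. The letter $C$ denotes a constant that depends only on the dimensions $n,m$ and on the bound $M$ introduced below. Both may change from line to line. We use Pinsker's inequality~\cite{tsybakov}: $|\Pb(\mathcal E)-\Pb'(\mathcal E)|\le\sqrt{\mathrm{KL}(\Pb\|\Pb')/2}$ for every event $\mathcal E$.

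\section{Problem Setup}
\label{sec:setup}
Consider the plant
\begin{equation}\label{eq:plant}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,
\end{equation}
where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, and the $w_t$ are independent $\mathcal N(0,I)$ vectors. Write $z=(x,u)$ and $\Theta=[A\ \ B]$. The stage cost is $\ell(z)=x^\top Qx+u^\top Ru$, with $Q$ and $R$ symmetric and of arbitrary sign. For $K\in\mathcal S$, the average cost of $u=-Kx$ is $f(K)=\Tr X_K$ and its stationary state covariance is $Y_K$, where
\[
X_K=A_K^\top X_KA_K+Q+K^\top RK,\qquad Y_K=A_KY_KA_K^\top+I.
\]
This is the objective of~\cite{BM} with $\Sigma=I$, and we adopt the standing assumption made there.

\begin{assumption}\label{as}
The function $f$ has a strict local minimizer $K_*\in\mathcal S$.
\end{assumption}

We write $X_*$, $Y_*$, $f_*$ for the quantities attached to $K_*$, and $H_*=R+B^\top X_*B$. A gain is \emph{$\gamma$-optimal} if $K\in\mathcal S$ and $f(K)\le f_*+\gamma$.

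The learner knows a number $M\ge1$ and matrices $Q$, $R$, $K_0$ of norm at most $M$. The unknown plant lies in the class $\mathcal P$ of all $\Theta$ that satisfy Assumption~\ref{as} and
\begin{equation}\label{eq:class}
\|\Theta\|\le M,\qquad \|A-BK_0\|\le1-1/M,\qquad \|X_*\|\le M,\qquad H_*\succeq I/M.
\end{equation}
No bound on $Y_*$ is imposed. For $Q\succ0$ and $R\succeq0$ one would be automatic, since then $\Tr(QY_*)\le f_*$.

We study two tasks. In the \emph{online} task, a policy chooses $u_t$ from the past states and inputs, possibly at random and with $\E|u_t|^2<\infty$. Its regret is
\[
\Reg_T=\E\sum_{t<T}\ell(z_t)-Tf_*.
\]
In the \emph{offline} task, a method chooses inputs adaptively for any fixed number of transitions, may reset the state as it pleases, and then returns a gain. Its \emph{input energy} is $\E\sum_t|u_t|^2$.

\subsection{Analytical properties of the regularized cost}
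For symmetric $Z$, define the quadratic form
\[
D_\Theta[Z](z)=\ell(z)+(\Theta z)^\top Z(\Theta z)-x^\top Zx.
\]
Along a square-summable trajectory of the noise-free plant, telescoping gives
\begin{equation}\label{eq:tel}
\sum_{t\ge0}\ell(z_t)=x_0^\top Zx_0+\sum_{t\ge0}D_\Theta[Z](z_t).
\end{equation}
Along~\eqref{eq:plant}, for any bounded symmetric $Z_t$ determined by the history at time $t$,
\begin{equation}\label{eq:stoch}
\E\,\ell(z_t)=\E\big[D_\Theta[Z_t](z_t)+\Tr Z_t+x_t^\top Z_tx_t-x_{t+1}^\top Z_tx_{t+1}\big].
\end{equation}
The following facts are known~\cite{willems,LR,BM}.

\begin{proposition}\label{prop:basic}
Let $(A,B)$ be stabilizable.
\begin{enumerate}
\item Under Assumption~\ref{as}, $H_*\succ0$ and $D_\Theta[X_*](z)=(u+K_*x)^\top H_*(u+K_*x)$. Moreover, $x_0^\top X_*x_0$ is the least cost of a square-summable noise-free trajectory from $x_0$.
\item Under Assumption~\ref{as}, $D_\Theta[Z]\ge0$ implies $Z\preceq X_*$.
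\item If $D_\Theta[Z]$ is positive definite for some $Z$, then Assumption~\ref{as} holds.
\end{enumerate}
\end{proposition}
\begin{proof}
The gradient $2(RK_*-B^\top X_*A_{K_*})Y_*$ vanishes and $Y_*\succ0$, which gives the identity in (a). By~\eqref{eq:tel}, $f(K)-f_*=\Tr\big((K-K_*)^\top H_*(K-K_*)Y_K\big)$. Taking $K-K_*$ small and of rank one, strictness yields $H_*\succ0$. The rest of (a) follows from~\eqref{eq:tel}. For (b), apply~\eqref{eq:tel} to the optimal trajectory. In (c), \eqref{eq:tel} shows that $f-\Tr Z$ is the cost of an LQR problem with a positive definite stage cost, and such a problem has a unique optimal gain.
\end{proof}

The \emph{$\lambda$-regularized problem} has weights $Q+\lambda I$ and $R+\lambda I$, that is, stage cost $\ell(z)+\lambda|z|^2$. We denote its optimal gain, value matrix and cost by $K^\lambda$, $X^\lambda$ and $f^\lambda$. The next lemma is the source of all exponents in this note. It applies to every $\Theta\in\mathcal P$ with $X=X_*$, and it also allows marginal stability.

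\begin{lemma}\label{lem:reg}
Let $\|\Theta\|\le M$ and $\|A-BK_0\|\le1-1/M$. Suppose that $D_\Theta[X](z)=(u+Lx)^\top H(u+Lx)$, where $\|X\|\le M$, $H\succeq I/M$ and $\rho(A_L)\le1$. Then for $\lambda\in(0,1]$ the regularized problem satisfies Assumption~\ref{as}, and
\begin{equation}\label{eq:holder}
X\preceq X^\lambda\preceq X+\Gamma^n\lambda^{1/(2n)}I,
\end{equation}
where $\Gamma\ge1$ depends only on $M$. Furthermore,
\begin{equation}\label{eq:cov}
\|X^\lambda\|+\|K^\lambda\|\le C,\qquad \sum_{t\ge0}\|(A-BK^\lambda)^t\|_F^2\le C\lambda^{1/(2n)-1}.
\end{equation}
\end{lemma}
\begin{proof}
The form $D_\Theta[X](z)+\lambda|z|^2$ is positive definite, so Proposition~\ref{prop:basic} gives Assumption~\ref{as} and $X\preceq X^\lambda$. Comparing coefficients, $H=R+B^\top XB$ and $L=H^{-1}B^\top XA$. Their norms are thus bounded in terms of $M$.

For the upper bound we blend the responses of $L$ and $K_0$ through a scalar filter. Put $\delta=\lambda^{1/(2n)}$, let $\mu_1,\dots,\mu_n$ be the eigenvalues of $A_L$, and define
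\[
\chi(\zeta)=\prod_{i}\big(\zeta-(1-\delta)\mu_i\big),\qquad F(\zeta)=\frac{\det(\zeta I-A_L)}{\chi(\zeta)}=\prod_iF_i(\zeta),\qquad F_i(\zeta)=1-\frac{\delta\mu_i}{\zeta-(1-\delta)\mu_i}.
\]
On the unit circle each factor of $\chi$ has modulus at least $\delta$. Its reciprocal has squared $L^2$ norm $1/(1-(1-\delta)^2|\mu_i|^2)\le1/\delta$. Hence $|F_i|\le2$ and $\|1-F_i\|_2^2\le\delta$. Writing $1-F=\sum_i(1-F_i)\prod_{j<i}F_j$, we obtain
\begin{equation}\label{eq:filter}
\|1-F\|_2^2\le4^n\delta,\qquad\|1/\chi\|_2^2\le\delta^{1-2n}.
\end{equation}

With $\hat x(\zeta)=\sum_tx_t\zeta^{-t-1}$, the noise-free trajectories from a unit vector $x_0$ are the solutions of $(\zeta I-A)\hat x-B\hat u=x_0$. This equation is affine, so it is solved by
\[
\hat z=(1-F)\begin{pmatrix}I\\-K_0\end{pmatrix}(\zeta I-A_{K_0})^{-1}x_0+F\begin{pmatrix}I\\-L\end{pmatrix}(\zeta I-A_L)^{-1}x_0.
\]
We have $F\cdot(\zeta I-A_L)^{-1}=\operatorname{adj}(\zeta I-A_L)/\chi$. Therefore $\hat z$ is real rational and strictly proper, with all poles in the open unit disk, and it defines a square-summable trajectory. For this trajectory,
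\[
\hat u+L\hat x=(1-F)(L-K_0)(\zeta I-A_{K_0})^{-1}x_0.
\]
On the circle, $\|(\zeta I-A_{K_0})^{-1}\|\le M$ and $\|\operatorname{adj}(\zeta I-A_L)\|\le(1+\|A_L\|)^{n-1}$. By~\eqref{eq:tel}, \eqref{eq:filter} and Parseval's identity, the regularized cost of the trajectory is at most $x_0^\top Xx_0+\Gamma_1^n(\delta+\lambda\delta^{1-2n})$, where $\Gamma_1$ depends only on $M$. Since $\lambda\delta^{1-2n}=\delta$, Proposition~\ref{prop:basic}(a) gives~\eqref{eq:holder}.

Finally, $R+\lambda I+B^\top X^\lambda B\succeq H\succeq I/M$, which together with~\eqref{eq:holder} bounds $K^\lambda$. Applying~\eqref{eq:tel} with $Z=X$ to the trajectories of $K^\lambda$ gives $\lambda\sum_t\|(A-BK^\lambda)^t\|_F^2\le\Tr(X^\lambda-X)$.
\end{proof}

\subsection{A key family and its properties}
Let $J$ be a real $n\times n$ matrix with $\|J\|\le2$ and $\rho(J)\le1$, and put $p=7/8$. The \emph{family generated by $J$} consists of the problems
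\begin{equation}\label{eq:family}
A=\tfrac18J,\qquad B=bI,\qquad Q=-p\big(I-\tfrac18J^\top J\big),\qquad R=I,\qquad b\in[\tfrac12,1).
\end{equation}
Only $b$ is unknown. Note that $\|A\|\le1/4$ and that the eigenvalues of $Q$ lie in $[-7/8,-7/16]$.\footnote{If $Q$ is replaced by $-Q$, the problem becomes definite with $\|X_*\|\le1$. The bounds of~\cite{SF} then apply with constants polynomial in $n$.} We write $\Theta_b$ and $f_b$ for the plant and its cost, and set $\Delta(b)=\min f_b+pn$.

Expanding the square shows that, for every real $b$,
\begin{equation}\label{eq:key}
D_{\Theta_b}[-pI](z)=\tfrac18|e|^2+(1-b^2)|u|^2,\quad\text{where } e=bu-pJx,\qquad\text{and}\qquad Ax+bu=Jx+e.
\end{equation}
Thus, at $b=1$ the cost rewards following the dynamics $J$, however large the state becomes. For $b<1$ it also charges a little for the input.

\begin{proposition}\label{prop:family}
Every member of~\eqref{eq:family} lies in $\mathcal P$, with $M=8$ and $K_0=0$, and has $-pI\preceq X_*\preceq0$. There is an absolute constant $\Gamma_0\ge2$ such that
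\[
0\le\Delta(b)\le\min\big\{n,\ \Gamma_0^n(1-b)^{1/(2n)}\big\}.
\]
\end{proposition}
\begin{proof}
For $s>0$, \eqref{eq:key} and $|Ax+bu|^2\le\frac18|x|^2+2|u|^2$ give
\[
D_{\Theta_b}[-(p+s)I](z)\ge\tfrac78s|x|^2+(1-b^2-2s)|u|^2.
\]
This is positive definite for small $s$, so Assumption~\ref{as} holds. Proposition~\ref{prop:basic}(b) gives $X_*\succeq-pI$. The zero gain has a negative definite value matrix, so $X_*\preceq0$. Hence $H_*=I+b^2X_*\succeq I/8$ and $0\le\Delta(b)\le n$.

In terms of $v=bu$, the plant is $\Theta_1$ and the stage cost is $\ell(x,v)+\lambda|v|^2$, with $\lambda=b^{-2}-1\le6(1-b)$. By~\eqref{eq:key}, Lemma~\ref{lem:reg} applies to $\Theta_1$ with $X=-pI$, $H=I/8$ and $A_L=J$. It gives $\Delta(b)\le n\Gamma^n\lambda^{1/(2n)}$ if $\lambda\le1$. For $\lambda>1$ the same bound follows from $\Delta(b)\le n$. Take $\Gamma_0=6\Gamma$.
\end{proof}

Fix $c_0=10^{-6}$ and $\kappa=c_0/\Gamma_0$. We call $(\varepsilon,r,\eta,d)$, with $\varepsilon\in(0,\frac12]$, $r\in(0,\pi]$ and $\eta>0$, \emph{admissible} for $J$ if
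\begin{equation}\label{eq:adm}
\sigma_{\min}(e^{i\theta}I-J)\le\eta\ \text{ for }|\theta|\le r,\qquad d\ge\max\{\Delta(1-\varepsilon),\,n\varepsilon,\,r\},\qquad\eta^2d\le c_0\varepsilon r.
\end{equation}
Given such a tuple, we put $b_1=1-\varepsilon$ and choose $b_0\in(b_1,1)$ with $\Delta(b_0)\le c_0r$. This is possible by Proposition~\ref{prop:family}. The subscripts $0$ and $1$ on $\Pb$ and $\E$ refer to these two plants.

\begin{lemma}\label{lem:adm}
\begin{enumerate}
\item For $J=I+U$, every $\varepsilon\in(0,\frac12]$ is admissible with $r=\kappa\varepsilon^{1/(2n)}$, $\eta=r^n$ and $d=\Gamma_0^n\varepsilon^{1/(2n)}$.
\item For $J=2U$, every $\varepsilon$ with $4^{2-n}n/(c_0\pi)\le\varepsilon\le\frac12$ is admissible with $r=\pi$, $\eta=2^{1-n}$ and $d=4n$.
\end{enumerate}
\end{lemma}
\begin{proof}
The vector $y=(1,a,\dots,a^{n-1})^\top$ satisfies $|(aI-U)y|=|a|^n$, so $\sigma_{\min}(aI-U)\le|a|^n$. Take $a=e^{i\theta}-1$ in (a) and $a=e^{i\theta}/2$ in (b). The conditions on $d$ follow from Proposition~\ref{prop:family}. In (a), the last condition of~\eqref{eq:adm} reads $\kappa^{2n-1}\Gamma_0^n\le c_0$, which holds because $\kappa^{2n-1}\le\kappa^n$. In (b), it is the stated lower bound on $\varepsilon$.
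\end{proof}

In both learning tasks, the chain rule for relative entropy, applied to the Gaussian transitions, gives for the laws of the observations
\begin{equation}\label{eq:KL}
\mathrm{KL}(\Pb_1\|\Pb_0)=\tfrac12(b_0-b_1)^2\,\E_1\sum_t|u_t|^2\le\tfrac12\varepsilon^2\,\E_1\sum_t|u_t|^2.
\end{equation}

\section{Minimax Rates for Indefinite LQR}
\label{sec:rates}
We begin with the online task. On the plant $b_0$, low regret requires a large state, and hence large inputs. On the plant $b_1$ such inputs are expensive, and the inputs affordable there are too small to tell the two plants apart.

\begin{theorem}[Regret Lower Bound]\label{thm:reglow}
There is an absolute constant $c>0$ such that the following hold for all $n,T\ge1$ and every policy.
\begin{enumerate}
\item On the family generated by $I+U$, $\ \sup_b\Reg_T\ge c\,T^{2n/(2n+1)}$.
\item On the family generated by $2U$, $\ \sup_b\Reg_T\ge c\,T$ whenever $T\le c\,4^n/n^2$.
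\end{enumerate}
\end{theorem}
\begin{proof}
We claim that every admissible tuple satisfies
\begin{equation}\label{eq:claim}
\varepsilon dT\le c_0\quad\Longrightarrow\quad\sup_b\Reg_T\ge c_0rT.
\end{equation}
Suppose instead that $\varepsilon dT\le c_0$ and that the regret is below $c_0rT$ for every $b$. Summing~\eqref{eq:stoch} with $Z_t=-pI$ and using~\eqref{eq:key}, we have for every $b$
\begin{equation}\label{eq:regid}
\Reg_T+T\Delta(b)=\E\big[\tfrac18\|e\|^2+(1-b^2)\|u\|^2+p|x_T|^2\big].
\end{equation}

\emph{The inputs are small.} At $b_1$, \eqref{eq:regid} and $1-b_1^2\ge\varepsilon$ give $\E_1\|u\|^2\le2dT/\varepsilon$. By~\eqref{eq:KL}, $\mathrm{KL}(\Pb_1\|\Pb_0)\le\varepsilon dT\le c_0$, so $\Pb_0$ and $\Pb_1$ differ by at most $1/8$ on any event. With Markov's inequality,
\begin{equation}\label{eq:ev1}
\Pb_0\big(\|u\|^2>16dT/\varepsilon\big)\le1/4.
\end{equation}
From here on we work with the plant $b_0$. There, \eqref{eq:regid} gives $\E_0[\|e\|^2+|x_T|^2]\le16c_0rT$. Consequently,
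\begin{equation}\label{eq:ev2}
\Pb_0\big(\|e\|^2+|x_T|^2>128c_0rT\big)\le1/8,\qquad\Pb_0\big(\|w\|^2>8nT\big)\le1/8.
\end{equation}

\emph{Small inputs cannot absorb the noise.} Let $\zeta_j=e^{2\pi ij/T}$, and use the unitary transform $\hat x_j=T^{-1/2}\sum_{t<T}x_t\zeta_j^{-t}$. From $x_{t+1}=Jx_t+e_t+w_t$ and $x_0=0$ we get
\[
\hat w_j=(\zeta_jI-J)\hat x_j-\hat e_j+T^{-1/2}\zeta_jx_T.
\]
The number $k$ of points $\zeta_j$ on the arc $|\theta|\le r$ is at least $rT/(2\pi)$. For each of them, choose a unit vector $\psi_j$ with $|\psi_j^*(\zeta_jI-J)|\le\eta$. Summing over these $j$,
\begin{equation}\label{eq:W}
W:=\sum_j|\psi_j^*\hat w_j|^2\le3\big(\eta^2\|x\|^2+\|e\|^2+|x_T|^2\big).
\end{equation}
The variable $W$ is a nonnegative quadratic form in a standard Gaussian vector, with eigenvalues $a_i$ summing to $\E_0W=k$. Therefore $\E_0e^{-\tau W}=\prod_i(1+2\tau a_i)^{-1/2}\le(1+2\tau k)^{-1/2}$ for $\tau>0$. Taking $\tau=100/k$ gives
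\begin{equation}\label{eq:ev3}
\Pb_0(W\le k/200)\le\sqrt{\exp(1)/200}<1/8.
\end{equation}
With positive probability, none of the four events in~\eqref{eq:ev1}, \eqref{eq:ev2} and~\eqref{eq:ev3} occurs. In that case, since $\|A\|\le1/4$ and $n\le d/\varepsilon$,
\[
\|x\|^2\le\tfrac{16}9\big(\|u\|+\|w\|\big)^2\le4\big(\|u\|^2+\|w\|^2\big)\le96dT/\varepsilon.
\]
Now~\eqref{eq:W} and~\eqref{eq:adm} give $rT/(400\pi)<W\le3(96+128)c_0rT$. This is false for $c_0=10^{-6}$, which proves~\eqref{eq:claim}.

For (a), use Lemma~\ref{lem:adm}(a) with $\varepsilon$ defined by $\Gamma_0^n\varepsilon^{(2n+1)/(2n)}T=c_0$. Then $\varepsilon\le1/2$ and $\varepsilon^{1/(2n)}\ge\kappa T^{-1/(2n+1)}$, so $c_0rT\ge c_0\kappa^2T^{2n/(2n+1)}$. For (b), use Lemma~\ref{lem:adm}(b) with $\varepsilon=c_0/(4nT)$. This value is admissible when $T\le c_0^2\pi4^{n-3}/n^2$.
\end{proof}

We turn to the offline task. A \emph{rollout method} repeatedly selects a gain $K$ and a length, resets the state to $0$ or to a fresh $\mathcal N(0,I)$ sample, and applies $u=-Kx$ for that length. Its choices may depend on all earlier rollouts. In~\eqref{eq:family} we have $f(0)<0$, so the set $\{K\in\mathcal S:f(K)\le n\}$ contains the initial sublevel set with room to spare.

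\begin{theorem}[Sample Lower Bound]\label{thm:samplow}
There are absolute constants $c>0$ and $n_0$ with the following properties. Consider the family generated by $I+U$, and let $0<\gamma\le c$.
\begin{enumerate}
\item Suppose that, for every $b$, a method returns a $\gamma$-optimal gain with probability at least $3/4$. Then its input energy is at least $(c/\gamma)^{4n}$ for some $b$.
\item Suppose that a rollout method uses at most $N$ transitions and that, for every $b$, with probability at least $3/4$ it both tries only gains $K\in\mathcal S$ with $f(K)\le n$ and returns a $\gamma$-optimal gain. Then $N\ge(c/\gamma)^{2n}$.
\end{enumerate}
On the family generated by $2U$, with $n\ge n_0$ and $\gamma=c$, the same statements hold with the bounds $c\,16^n/n^2$ and $c\,4^n/n^2$.
\end{theorem}
\begin{proof}
Take an admissible tuple that also satisfies $\varepsilon d\le c_0r$. We first show that no gain is $c_0r$-optimal for both $b_0$ and $b_1$. Suppose that $K$ is such a gain. Put $\Phi_i(\zeta)=(\zeta I-A+b_iK)^{-1}$ and $g_i=f_{b_i}(K)+pn$, so that $g_0\le2c_0r$ and $g_1\le2d$. By~\eqref{eq:tel}, \eqref{eq:key} and Parseval's identity,
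\begin{equation}\label{eq:freq}
g_i=\int_{-\pi}^{\pi}\Big[\tfrac18\|(\zeta I-J)\Phi_i-I\|_F^2+(1-b_i^2)\|K\Phi_i\|_F^2\Big]\frac{d\theta}{2\pi},\qquad\zeta=e^{i\theta}.
\end{equation}
If $|\theta|\le r$ and $\|\Phi_0\|\le1/(2\eta)$, then $\sigma_{\min}((\zeta I-J)\Phi_0)\le1/2$, and the integrand of $g_0$ is at least $1/32$. The arc has normalized measure $r/\pi$, and $32g_0<r/(2\pi)$. Hence $\|\Phi_0\|>1/(2\eta)$ on a set of normalized measure at least $r/(2\pi)$.

Consider a point of this set at which $\|K\Phi_1\|\le1/(2\varepsilon)$. The identity $\Phi_1-\Phi_0=(b_0-b_1)\Phi_0K\Phi_1$ gives $\|\Phi_1\|\ge\|\Phi_0\|/2>1/(4\eta)$. The identity $(\zeta I-A)\Phi_1=I-b_1K\Phi_1$ then gives
\[
\|K\Phi_1\|\ge\tfrac34\|\Phi_1\|-1\ge\frac1{16\eta},
\]
because $\eta\le1/8$ by~\eqref{eq:adm}. Thus $\|K\Phi_1\|\ge\min\{1/(2\varepsilon),1/(16\eta)\}$ on the whole set, and
\[
g_1\ge\frac r{512\pi}\min\Big\{\frac1\varepsilon,\frac\varepsilon{\eta^2}\Big\}\ge\frac d{512\pi c_0}>2d.
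\]
This is a contradiction.

Now let $\gamma\le c_0r$. For a method as in (a), the event that the output is $\gamma$-optimal for $b_1$ has probability at least $3/4$ under $\Pb_1$ and at most $1/4$ under $\Pb_0$. Pinsker's inequality and~\eqref{eq:KL} yield
\begin{equation}\label{eq:energy}
\E_1\sum_t|u_t|^2\ge\varepsilon^{-2}.
\end{equation}
For (b), modify the method so that it stops without output just before trying a gain that is not stabilizing for $b_1$ or has $f_{b_1}(K)>n$. The two probability bounds remain valid, and so does~\eqref{eq:energy}. During a rollout on the plant $b_1$, the state covariance, conditional on the earlier rollouts, is at most $Y_K$. By~\eqref{eq:freq}, each transition then has expected input energy at most $\Tr(KY_KK^\top)\le(f_{b_1}(K)+pn)/\varepsilon\le2n/\varepsilon$. Hence $N\ge1/(2n\varepsilon)$.

It remains to choose $\varepsilon$. For $J=I+U$ and $\gamma\le c_0\kappa^2$, use Lemma~\ref{lem:adm}(a) with $\varepsilon=(\gamma/(c_0\kappa))^{2n}\le\kappa^{2n}$. Then $c_0r=\gamma$ and $\varepsilon d/r\le\kappa^{2n-1}\Gamma_0^n\le c_0$. Both bounds follow with $c=c_0\kappa^2$, since $\kappa^{-2n}\ge2n$. For $J=2U$, use Lemma~\ref{lem:adm}(b) with $\varepsilon=4^{2-n}n/(c_0\pi)$. The conditions $\varepsilon\le1/2$ and $\varepsilon d\le c_0r$ hold for all large $n$.
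\end{proof}

The exponent $4n$ is attained by estimating the model and solving a regularized problem for the estimate. That problem satisfies Assumption~\ref{as}, so the algorithms of~\cite{BM} apply to it, starting from $K_0$.

\begin{theorem}[Sample Upper Bound]\label{thm:sampup}
Let $\Theta\in\mathcal P$ and $N\ge C$. Apply $u_t=-K_0x_t+\xi_t$ for $N$ steps, with independent $\xi_t\sim\mathcal N(0,I)$, and let $\hat\Theta$ be the least squares estimate of $\Theta$. Put $\lambda=C_1/\sqrt N$, for a suitable $C_1=C_1(n,m,M)$. With probability at least $3/4$:
\begin{enumerate}
\item $K_0$ stabilizes $\hat\Theta$, and the $\lambda$-regularized problem for $\hat\Theta$ satisfies Assumption~\ref{as};
\item the optimal gain $\hat K$ of that problem is $CN^{-1/(4n)}$-optimal for $\Theta$.
\end{enumerate}
The input energy is at most $CN$. In particular, energy $C\gamma^{-4n}$ suffices for accuracy $\gamma\le1$.
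\end{theorem}
\begin{proof}
The process $z_t$ is centered Gaussian, with $\E z_tz_t^\top\succeq I/C$ for $t\ge1$ and $\|\E z_tz_s^\top\|\le C(1-\frac1{2M})^{|t-s|}$. This bounds the energy. By Isserlis' formula, each entry of $V=\sum_{t<N}z_tz_t^\top$ has variance at most $CN$. Chebyshev's inequality then gives $V\succeq(N/C)I$ with probability at least $7/8$. Also, $\hat\Theta-\Theta=(\sum_tw_tz_t^\top)V^{-1}$ and $\E\|\sum_tw_tz_t^\top\|_F^2\le CN$. Therefore $\|\hat\Theta-\Theta\|\le\epsilon:=C/\sqrt N$ with probability at least $3/4$. We work on this event.

Put $\Omega=2M(M+1)(1+M^2)$ and $\lambda=2\Omega(2M+1)\epsilon$. We may assume that $\lambda\le1/2$. Then $\|\hat A-\hat BK_0\|\le1-1/(2M)$, and
\begin{equation}\label{eq:pert}
\big|D_{\hat\Theta}[Z](z)-D_\Theta[Z](z)\big|\le\tfrac\lambda2|z|^2\qquad\text{whenever }\|Z\|\le\Omega.
\end{equation}
Taking $Z=X_*$ shows that $D_{\hat\Theta}[X_*](z)+\lambda|z|^2$ is positive definite. Proposition~\ref{prop:basic} gives (a), and shows that the regularized value matrix $\hat X$ of $\hat\Theta$ satisfies $\hat X\succeq X_*$. Comparison with the gain $K_0$ gives $\hat X\preceq\Omega I$. Thus~\eqref{eq:pert} applies to $\hat X$.

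The form $D_{\hat\Theta}[\hat X](z)+\lambda|z|^2$ is nonnegative and vanishes when $u=-\hat Kx$. Hence
\[
D_\Theta[\hat X](z)+2\lambda|z|^2\ge0\ \text{ for all }z,\qquad D_\Theta[\hat X](z)\le-\tfrac\lambda2|z|^2\ \text{ when }u=-\hat Kx.
\]
The first inequality gives $\hat X\preceq X^{2\lambda}(\Theta)$. Subtracting $D_\Theta[X_*]\ge0$ from the second, we find that $P=\hat X-X_*\succeq0$ satisfies $A_{\hat K}^\top PA_{\hat K}-P\prec0$. So $\hat K\in\mathcal S$. The second inequality and~\eqref{eq:tel} now give $X_{\hat K}\preceq\hat X$. By Lemma~\ref{lem:reg}, $f(\hat K)-f_*\le n\Gamma^n(2\lambda)^{1/(2n)}$.
\end{proof}

Exploring first and then committing to $\hat K$ balances $N$ against $TN^{-1/(4n)}$, which falls short of the exponent in Theorem~\ref{thm:reglow}. To attain that exponent, the policy has to learn from the large states that it creates.

\begin{theorem}[Regret Upper Bound]\label{thm:regup}
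For every $T\ge2$ there is a policy, depending only on $T,Q,R,K_0,M$, such that
\[
\sup_{\Theta\in\mathcal P}\Reg_T\le C\,T^{2n/(2n+1)}\log T.
\]
\end{theorem}
The policy and its analysis are given in the Appendix. It involves a nonconvex search over models, and we make no claim about its computational cost.

\begin{remark}\label{rem:fixed}
The Appendix proves $\Reg_T\le T(f^\lambda-f_*)+C\lambda^{-1}\log^3T$ for any tuning $\lambda\in[1/T,1]$. Since $f^\lambda-f_*\le C\lambda\Tr Y_*$, the choice $\lambda=T^{-1/2}$ gives regret $\tilde O(\sqrt T)$ on each fixed plant, with a constant proportional to $\Tr Y_*$. Theorem~\ref{thm:reglow} shows that such a constant cannot be bounded in terms of the quantities in~\eqref{eq:class}.
\end{remark}

\begin{remark}
The rate in Theorem~\ref{thm:reglow}(a) is not a finite-horizon transient. A controller that knows $\Theta$ can apply $K^\lambda$ with $\lambda=1/T$. By~\eqref{eq:stoch} with $Z_t=X^\lambda$ and Lemma~\ref{lem:reg}, its regret is at most $CT^{1-1/(2n)}$, which is of smaller order.
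\end{remark}

\section{Two Examples}
\label{sec:examples}
For $n=1$ and $J=1$, the family~\eqref{eq:family} is $x_{t+1}=x_t/8+bu_t+w_t$ with stage cost $u^2-\frac{49}{64}x^2$. The Riccati equation gives
\[
f_*=\frac{-63-49b^2+7\sqrt{(1-b^2)(81-49b^2)}}{128b^2}=-\frac78+\frac7{16}\sqrt{1-b}+O(1-b).
\]
The square root is the case $n=1$ of Lemma~\ref{lem:reg}. Already here the minimax regret is of order $T^{2/3}$, up to a logarithm, and the required input energy is of order $\gamma^{-4}$.

For $J=2U$ we have $A=U/4$ and $Q=-\operatorname{diag}(\frac78,\frac7{16},\dots,\frac7{16})$. The Riccati map $X\mapsto Q+A^\top X(I+b^2X)^{-1}A$ sends $\operatorname{diag}(\xi_i)$ to $\operatorname{diag}(\xi_i')$, where
\[
\xi_1'=-\frac78,\qquad\xi_{i+1}'=-\frac7{16}+\frac{\xi_i}{16(1+b^2\xi_i)}.
\]
It preserves the condition $\xi_i\in[-\frac78,0]$, and from $X=0$ it reaches a fixed point in $n$ steps. The corresponding closed loop $(I+b^2X)^{-1}A$ is strictly upper triangular, so the fixed point is $X_*$. Thus the optimal closed loop is nilpotent for every $b$.

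The same recursion shows that the finite-horizon optimal policy for known $b$ has regret at most $n^2$. By Theorem~\ref{thm:reglow}(b), a policy that does not know $b$ has linear worst-case regret up to time $c\,4^n/n^2$. The difficulty is invisible in the spectrum. As $b\to1$, the optimal closed loop tends to $2U$ and $\|Y_*\|\to(4^n-1)/3$, while $\|X_*\|\le7/8$.

\section{Concluding Remarks}
\label{sec:conclusion}
A strict local minimizer makes indefinite LQR globally solvable by exact policy updates, but it does not preserve the statistical guarantees of the definite problem. Under process noise and the bounds~\eqref{eq:class}, the worst-case regret exponent is $2n/(2n+1)$, and the worst-case input energy for accuracy $\gamma$ is of order $\gamma^{-4n}$. A model-free version of~\cite{BM} with polynomial guarantees in this setting must therefore assume more, for instance a bound on $Y_*$. We have not determined whether the exponent $2n$ for rollout methods is sharp, or whether the optimal regret can be attained in polynomial time.

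\appendices
\section{Regret Analysis of the Optimistic Policy}
This appendix proves Theorem~\ref{thm:regup}. We may assume that $T\ge C$, since otherwise the gain $K_0$ suffices. Fix $\lambda\in[1/T,1]$. The confidence sets and the determinant rule below are those of~\cite{AS}, and falling back to a safe gain is used in~\cite{cassel}. What is different here is that the optimistic closed loops have no uniform stability margin. The proof has three steps:
\begin{enumerate}
\item Within an episode, the model error along the trajectory has total energy $O(\log T)$.
\item Together with~\eqref{eq:cov}, this keeps $|z_t|^2$ below $C\lambda^{-1}\log T$.
\item The regularizer $\lambda|z|^2$ absorbs the effect of the model error on the cost, at a price $C\lambda^{-1}\log T$ per episode.
\end{enumerate}

Define
\[
V_t=I+\sum_{j<t}z_jz_j^\top,\qquad\hat\Theta_t=\Big(\sum_{j<t}x_{j+1}z_j^\top\Big)V_t^{-1},\qquad\mathcal C_t=\big\{\Theta'\in\mathcal P:\|(\Theta'-\hat\Theta_t)V_t^{1/2}\|_F^2<\beta\big\},
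\]
where $\beta=C_2\log T$ and $C_2$ is chosen below. The policy runs in episodes of two phases.

\emph{Reset phase.} Apply $u=-K_0x$ for $\lceil M\log T\rceil$ steps.

\emph{Control phase.} At the current time $s$, select $\tilde\Theta=[\tilde A\ \ \tilde B]\in\mathcal C_s$ with $f^\lambda(\tilde\Theta)\le\inf_{\mathcal C_s}f^\lambda+1/T$.\footnote{To make the choice measurable, fix a countable dense subset of $\{(\Theta',f^\lambda(\Theta')):\Theta'\in\mathcal P\}$ and take its first suitable member. One exists because $\mathcal C_s$ is relatively open in $\mathcal P$.} Apply $u=-K^\lambda(\tilde\Theta)x$ until the first time $t$ with $\det V_t>2\det V_s$. A new episode starts at that time.

As a safeguard, if ever $|x_t|>T$ or $\mathcal C_s$ is empty, the policy applies $K_0$ for all remaining steps.

By~\eqref{eq:cov}, all gains used have norm at most $C$. Put $\bar w=\max_{t<T}|w_t|$. The safeguard and $\|A_{K_0}\|\le1-1/M$ ensure that, on every sample path,
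\begin{equation}\label{eq:crude}
|x_t|+|u_t|\le C(T+\bar w)\quad(t<T),\qquad|x_T|\le C(T+\bar w).
\end{equation}
Let $G_s=\tilde A-\tilde BK^\lambda(\tilde\Theta)$ if a model is selected at time $s$, and $G_s=0$ otherwise. By~\eqref{eq:cov}, $\sum_k\|G_s^k\|_F^2\le C/\lambda$.

\begin{proposition}\label{prop:good}
For a suitable $C_2$, there is an event $\mathcal G$ of probability at least $1-CT^{-8}$ on which $\bar w^2\le C\log T$, $\log\det V_T\le C\log T$, $\Theta\in\mathcal C_t$ for all $t\le T$, and
\begin{equation}\label{eq:conv}
\Big|\sum_{j=s}^{t-1}G_s^{\,t-1-j}w_j\Big|^2\le C\lambda^{-1}\log T\qquad\text{for all }0\le s<t\le T.
\end{equation}
\end{proposition}
\begin{proof}
Given the history at time $s$, the sum in~\eqref{eq:conv} is a centered Gaussian vector with total variance at most $C/\lambda$. Gaussian tail bounds and a union bound give~\eqref{eq:conv} and the bound on $\bar w$. Then~\eqref{eq:crude} gives $\log\det V_T\le C\log T$, with a constant independent of $C_2$.

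We use the self-normalized inequality of~\cite[Theorem 1]{APS}. Let $\omega_j$ be standard Gaussian conditionally on the history up to and including $z_j$, and part of the history thereafter. Then, with probability at least $1-\delta$,
\[
\Big|V_t^{-1/2}\sum_{j<t}z_j\omega_j\Big|^2\le\log\det V_t+2\log(1/\delta)\qquad\text{for all }t.
\]
Apply this to each coordinate of $w_j$, with $\delta=T^{-8}$. Since $(\hat\Theta_t-\Theta)V_t^{1/2}=(\sum_{j<t}w_jz_j^\top-\Theta)V_t^{-1/2}$, we obtain $\|(\hat\Theta_t-\Theta)V_t^{1/2}\|_F^2\le C\log T$. Take $C_2$ larger than this constant.
\end{proof}

\begin{lemma}\label{lem:state}
The following hold on $\mathcal G$.
\begin{enumerate}
\item If a control phase occupies the steps $s\le t<s'$, then $h_t=(\Theta-\tilde\Theta)z_t$ satisfies $\sum_{t=s}^{s'-2}|h_t|^2\le4\beta$.
\item The safeguard is never triggered, and $|x_t|^2\le C\lambda^{-1}\log T$ for all $t\le T$.
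\item There are at most $C\log T$ episodes.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $V_{s'-1}\succeq V_s$ and $\det V_{s'-1}\le2\det V_s$, so $V_{s'-1}\preceq2V_s$. Both $\Theta$ and $\tilde\Theta$ lie in $\mathcal C_s$. Hence
\[
\sum_{t=s}^{s'-2}|h_t|^2=\Tr\big((\Theta-\tilde\Theta)(V_{s'-1}-V_s)(\Theta-\tilde\Theta)^\top\big)\le\|(\Theta-\tilde\Theta)V_s^{1/2}\|_F^2\le4\beta,
\]
which is (a).

For (b), note that $\mathcal C_s$ is never empty. Consider the times up to and including the first one at which $|x_t|>T$, or all times if there is none. A completed reset phase starts from a state of norm at most $T$, so it ends with $|x_s|\le1+M\bar w$. In the control phase that follows, $x_{t+1}=G_sx_t+h_t+w_t$. Thus, for $s\le t\le s'-1$,
\[
x_t=G_s^{\,t-s}x_s+\sum_{j=s}^{t-1}G_s^{\,t-1-j}h_j+\sum_{j=s}^{t-1}G_s^{\,t-1-j}w_j.
\]
Each term has squared norm at most $C\lambda^{-1}\log T$. For the first this follows from $\|G_s^k\|^2\le C/\lambda$, for the second from (a) and the Cauchy--Schwarz inequality, and for the third from~\eqref{eq:conv}. The last step of the phase gives $|x_{s'}|\le C|x_{s'-1}|+\bar w$. During the next reset phase, the norm of the state is at most $|x_{s'}|+M\bar w$. So $|x_t|^2\le C\lambda^{-1}\log T$ at all the times considered. This is less than $T^2$ for $T\ge C$, so the safeguard is not triggered.

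Each completed episode doubles $\det V_t$, which gives (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regup}]
Let $Z_t=X^\lambda(\tilde\Theta)$ during a control phase with model $\tilde\Theta$, and let $Z_t=0$ at all other steps. Then $\|Z_t\|\le C$. By~\eqref{eq:stoch}, $\Reg_T=\E\,\Xi$, where
\[
\Xi=\sum_{t<T}\Big[D_\Theta[Z_t](z_t)+(\Tr Z_t-f_*)+(x_t^\top Z_tx_t-x_{t+1}^\top Z_tx_{t+1})\Big].
\]
By~\eqref{eq:crude}, $\E\,\Xi^2\le CT^6$. The complement of $\mathcal G$ therefore contributes at most $C$ to $\E\,\Xi$. We now bound $\Xi$ on $\mathcal G$, using Lemma~\ref{lem:state}.

There are at most $C\log^2T$ reset steps, and each contributes at most $C\lambda^{-1}\log T$.

Consider a control phase $s\le t<s'$. The third term of $\Xi$ telescopes to at most $C\lambda^{-1}\log T$. Since $\Theta\in\mathcal C_s$, the second term is at most $f^\lambda(\Theta)-f_*+1/T$ per step. For the first term, Proposition~\ref{prop:basic}(a), applied to the regularized problem for $\tilde\Theta$, gives $D_{\tilde\Theta}[Z_t](z_t)=-\lambda|z_t|^2$. Hence
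\[
D_\Theta[Z_t](z_t)=h_t^\top Z_t(\Theta+\tilde\Theta)z_t-\lambda|z_t|^2\le C|h_t||z_t|-\lambda|z_t|^2\le C|h_t|^2/\lambda.
\]
The sum of these terms over $t\le s'-2$ is at most $C\beta/\lambda$. At the remaining step $t=s'-1$ we use $D_\Theta[Z_t](z_t)\le C|z_t|^2\le C\lambda^{-1}\log T$.

Summing over the at most $C\log T$ episodes, we obtain
\[
\Reg_T\le T\big(f^\lambda(\Theta)-f_*\big)+C\lambda^{-1}\log^3T\le CT\lambda^{1/(2n)}+C\lambda^{-1}\log^3T,
\]
where the last step is Lemma~\ref{lem:reg}. The choice $\lambda=(T^{-1}\log^3T)^{2n/(2n+1)}$ lies in $[1/T,1]$ for $T\ge C$. It gives $\Reg_T\le CT^{2n/(2n+1)}(\log T)^{3/(2n+1)}$, and $3/(2n+1)\le1$.
\end{proof}

\end{document}
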